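# Sample size limits for detecting treatment effects by covariate-adjusted expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariate-adjusted expected shortfall (COVES) test can need far fewer patients than the $t$-test, but the saving depends on a quantile level and on the covariate slopes. We determine how much of it can be guaranteed when neither is known. We assume fair-coin randomization and $p$ covariates that have a common linear effect and are independent of the errors. The covariate and error distributions are otherwise arbitrary. Suppose that an oracle, who knows the slopes and the best level at or above the median, reaches unit signal-to-noise ratio with $N$ patients. The minimax sample size then has exact order $N(p+\log\log N)$, and it is asymptotic to $2N\log\log N$ when $p=o(\log\log N)$. If the oracle may use any monotone score, the exact order is $N(p+\sqrt{\log N})$. One test with finite-sample level attains both orders. The lower bounds hold even for stochastically ordered distributions that differ only in the upper quarter.

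## 1. Introduction

This paper asks how small a trial can be when a treatment acts on one tail of the outcome distribution. He, Hsu and Hu (2010) met this situation in rheumatoid arthritis, where competing therapies give similar results for about three quarters of the patients. Their COVES test compares the averages of covariate-adjusted outcomes above the $\tau$th quantile. In their simulations it needs fewer than half as many patients as the $t$-test, and they suggest a diagnostic plot for choosing $\tau$.

One can try to save more by tuning $\tau$, by combining several shortfalls, or by using another monotone score of the adjusted outcome. The best choice depends on unknown distributions, and the adjustment depends on unknown slopes. We find the exact order of the worst-case cost of not knowing them.

Parts of this question have precedents. He, Tan and Zhou (2023) obtain normal approximations for expected shortfall regression at a given level when $p^2/n\to0$, under density and moment conditions. Iterated logarithms arise for maxima of standardized sums [Darling and Erdős (1956)] and in adaptive testing [Spokoiny (1996)]. Pensia, Jog and Loh (2024) show that the best dichotomization of two known distributions can cost a logarithmic factor. The closest result is that of Wei, Wainwright and Guntuboyina (2019): the squared radius for detecting a monotone mean vector in $d$-dimensional Gaussian noise has order $\sqrt{\log d}$.

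Here the two error distributions are unknown and need not be ordered, and the errors are not observed. We assume no densities and no covariate moments, so the usual expansions of regression quantiles are unavailable. A direct union bound over all slopes would cost a factor $p\log n$. We show that the slopes cost $p$, and that this cost adds to the cost of choosing the score.

Section 2 defines the benchmark and states the main result. Section 3 describes the test, and Section 4 proves the lower bounds. Section 5 gives an example in which every single shortfall is inefficient. Section 6 concludes, and the Appendix contains the analysis of the test.

## 2. A primer on oracle sample sizes

We observe $n$ independent copies of $(Z,D,C)$, where $Z$ is the outcome, $C\in\mathbb R^p$, and the treatment indicator $D$ is a fair coin. Write $\varepsilon=1-2D$. The null hypothesis $H_0$ is that $D$ is independent of $(C,Z)$. Under randomization this is the null hypothesis of He, Hsu and Hu. Power is evaluated in the model

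$$Z=\gamma'C+e,\qquad C\text{ independent of }(D,e),\qquad e\mid D=d\ \sim F_d. \tag{1}$$

This is their linear quantile model with a slope that does not vary with $\tau$. Both $F_0$ and $F_1$ may have atoms.

For a score $\varphi$ with $0<\operatorname{var}\varphi(e)<\infty$, let

$$N(\varphi)=\frac{\operatorname{var}\varphi(e)}{\{E\varepsilon\varphi(e)\}^2}\in[1,\infty].$$

An oracle who knows $\psi_i=\varphi(e_i)-E\varphi(e)$ can reject when $(\sum\varepsilon_i\psi_i)^2>\sum\psi_i^2/\alpha$. By the inequalities of Chebyshev and Markov, this test has level $\alpha$ and reaches any fixed power below one with $O(N(\varphi))$ patients.

The $t$-test corresponds to $\varphi(z)=z$, dichotomization to $I(z>a)$, and COVES to $(z-a)_+$. Indeed, suppose that $F_0,F_1$ are continuous with common $\tau$th quantile $a$. With known slopes and equal arms, the squared difference in shortfalls divided by the asymptotic variance of the COVES statistic is $n/\{N(\varphi)-1\}$.

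Define

$$N_{\rm ES}=\inf_{a:\,P(e>a)\le1/2}N\big((\cdot-a)_+\big),\qquad N_{\rm MON}=\inf_{\varphi\text{ nondecreasing}}N(\varphi).$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $n_{\rm ES}(N,p)$ be the smallest $n$ at which some level $\alpha$ test has power at least $1-\beta$ against every law (1) with $N_{\rm ES}\le N$. Define $n_{\rm MON}(N,p)$ in the same way. Call a law (1) a *tail alternative* if $F_0$ is stochastically larger than $F_1$ and the two agree up to their common $0.75$ quantile.

**Theorem 2.1.** *There is an $N_0=N_0(\alpha,\beta)$ such that, for all $N\ge N_0$ and $p\ge0$,*

$$n_{\rm ES}(N,p)\asymp N(p+\log\log N),\qquad n_{\rm MON}(N,p)\asymp N\big(p+\sqrt{\log N}\big),$$

*with constants depending only on $\alpha,\beta$. If $N\to\infty$ and $p=o(\log\log N)$, then*

$$n_{\rm ES}(N,p)=(2+o(1))\,N\log\log N.$$

*These statements remain true if power is required only against tail alternatives.*

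## 3. Proposed test: scanning over balanced slopes

Let $n\ge4$ and fix $\kappa\in(0,1/4]$. The test uses a large constant $L=L(\alpha,\beta)$ and a large integer $K=K(\alpha,\beta,\kappa)$. Put

$$\nu=p+3,\quad J=\lfloor\log_2n\rfloor,\quad k_0=K\nu,\quad \lambda_k=\nu\{1+\log(2k/\nu)\},\quad \eta_k=L\sqrt{\lambda_k/k}.$$

For a slope $g$, let $A_k(g)$ be the set of $k$ patients with the largest values of $Z_i-g'C_i$. Ties are broken by independent uniform variables $\xi_i$, with larger values first. Let $P_{k,g}$ be the empirical distribution of the covariates in $A_k(g)$, and let $P_n$ be that of all the covariates.

Let $\Gamma$ be the set of slopes $g$ such that

$$\big|\sqrt{P_{k,g}(H)}-\sqrt{P_n(H)}\big|\le\eta_k\quad\text{for all }\nu\le k\le n\text{ and all halfspaces }H. \tag{2}$$

Halfspaces may be open, closed or trivial. Condition (2) says that the patients in each upper tail have covariates like those of the whole trial. It adapts the idea of regression depth [Rousseeuw and Hubert (1999)]. The use of a confidence set for a nuisance parameter follows Berger and Boos (1994), and adjustment without the treatment labels follows Rosenbaum (2002).

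If $\Gamma$ is empty, do not reject. Otherwise choose $\hat\gamma\in\Gamma$ without looking at the labels, and write

$$\hat e_i=Z_i-\hat\gamma'C_i,\qquad S_k(g)=\sum_{i\in A_k(g)}\varepsilon_i,\qquad \hat S_k=S_k(\hat\gamma).$$

We need two further statistics. First, let $u_a\in\mathbb R^n$ be the centered version of the vector with entries $(\min\{\hat e_i,\hat e_{(k_0)}\}-a)_+$, where $\hat e_{(k_0)}$ is the $k_0$th largest residual. With $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$, the quantity $\boldsymbol\varepsilon'u_a$ is a winsorized shortfall contrast.

Second, let $j_1=\lceil\log_2(k_0J^{32})\rceil$ and $l_0=\lceil2\log_2J\rceil$. For $0\le l\le l_0$, cut each interval $(2^{j-1},2^j]$ with $j_1<j\le J$ into $2^l$ equal cells. This gives $M_l\le J2^l$ cells with integer endpoints. Writing $f(I)$ for the increment of $f$ over a cell $I$, put

$$Q_l=\sum_I\hat S(I)^2/|I|.$$

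The procedure rejects if any of the following occurs.

- **R1.** $\{S_k(g)-\hat S_k\}^2>L^5\nu^{5/4}k^{3/4}$ for some $g\in\Gamma$ and $k\ge\nu$.
- **R2.** $(\hat S_k-\hat S_{k'})^2>L(k-k')\log(2k)$ for some $0\le k'<k\le n$.
- **R3.** $|\boldsymbol\varepsilon'u_a|>(1+8\kappa)z_n\|u_a\|$ for some $a$ with $\#\{i:\hat e_i>a\}\le3n/4$, where $z_n=\sqrt{2\log J}+K$. This rule is omitted if $n<k_0$.
- **R4.** $Q_l>M_l+L2^{3l/4}\sqrt J$ for some $l\le l_0$.

Rules R1 and R2 catch effects that a small change of slope or threshold would hide. Rule R3 searches over shortfalls, and R4 pools weak evidence from many levels. The proposed test runs the procedure on $Z$ and on $-Z$, and rejects if either run does.

**Theorem 3.1.** *For suitable $L$ and $K$, the test has level $\alpha$ under $H_0$, whatever the law of $(C,Z)$. There is a $B=B(\alpha,\beta,\kappa)$ such that its power in model (1) is at least $1-\beta$ whenever either of the following holds:*

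*(a) $\sqrt{n/N_{\rm ES}}>(1+11\kappa)\sqrt{2\log J}+B\sqrt\nu$;*

*(b) $n/N_{\rm MON}>B(\nu+\sqrt J)$.*

The proof is in the Appendix. The upper bounds on the orders in Theorem 2.1 follow by taking $\kappa=1/4$ and letting $n$ be a large constant multiple of $N(\nu+\log\log N)$ or of $N(\nu+\sqrt{\log N})$. For the constant 2, take $n=\lceil2(1+12\kappa)^2N\log\log N\rceil$. Then $\log J\sim\log\log N$, so (a) holds eventually when $p=o(\log\log N)$, and $\kappa$ is arbitrary.

## 4. Lower bounds

Put $\delta=1-\alpha-\beta$. We use the standard method of mixtures. If a mixture of alternatives is at total variation distance less than $\delta$ from a mixture of null laws, then no level $\alpha$ test has power $1-\beta$ against all of those alternatives. The two propositions below together give the lower bounds in Theorem 2.1.

### 4.1. The cost of unknown slopes

**Proposition 4.1.** *Let $p\ge1$ and $N\ge24$. Power $1-\beta$ against all tail alternatives with $N_{\rm ES}\le N$ requires $n\ge\delta Np/6$.*

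*Proof.* Let $C$ be standard normal and put $t=6/N$. With probability $1-t$, let $e$ be uniform on $(-1,0)$. With probability $t$, let $e=\theta U$, where $U$ is uniform on $(0,1)$ if $D=1$ and on $(1,2)$ if $D=0$.

The case $\theta=0$ satisfies $H_0$. Each $\theta>0$ gives a tail alternative. For $\varphi(z)=z_+$ we have $E\varepsilon\varphi=t\theta/2$ and $E\varphi^2=4t\theta^2/3$, so $N(\varphi)\le16/(3t)\le N$.

Under both hypotheses, give $\gamma$ a standard normal prior. Condition on the covariates, the labels, the set $T$ of patients in the second component, and their values $U_i$. If $|T|\le p$, there is almost surely a vector $v$ with $v'C_i=U_i$ for all $i\in T$. Put $\gamma^*=\gamma+\theta v$ and $e_i^*=e_i-\theta v'C_i$. Then

$$Z_i=\gamma^{*\prime}C_i\quad(i\in T),\qquad Z_i=\gamma^{*\prime}C_i+e_i^*\quad(i\notin T).$$

The data are therefore generated as for $\theta=0$, except that the vector $(\gamma,(e_i)_{i\notin T})$ is translated by $\theta$ times a fixed vector. This random vector has a Lebesgue density, so its translates converge to it in total variation as $\theta\downarrow0$.

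By dominated convergence, the upper limit of the distance between the two mixtures is at most $P(|T|>p)\le nt/p$. This is less than $\delta$ if $n<\delta Np/6$. ∎

The bound holds even though the level $\tau=1-t$ is known.

### 4.2. The cost of an unknown score

**Proposition 4.2.** *As $N\to\infty$, power $1-\beta$ against all tail alternatives with $N_{\rm ES}\le N$ requires $n\ge(2-o(1))N\log\log N$. For $N_{\rm MON}\le N$ it requires $n\gtrsim N\sqrt{\log N}$. Both bounds hold when $\gamma=0$ is known.*

*Proof.* Let the pooled error $e$ be standard exponential. Given $r$ with $Er(e)=0$ and $|r|\le1$, let $F_0$ and $F_1$ have densities $1+r$ and $1-r$ relative to this law. Then $E(\varepsilon\mid e)=r(e)$, and the likelihood ratio against $r=0$ is

$$\Lambda_r=\prod_i\{1+\varepsilon_ir(e_i)\}.$$

Fix $w\ge1$ and put $\ell=\lfloor\log N/(4w)\rfloor$. For $1\le j\le\ell$, let $G_j=(2wj,2wj+2w]$, with midpoint $a_j$, and define

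$$\varphi_j(z)=2^{-1/2}\exp(a_j/2)(z-a_j)_+,\qquad h_j=\{\varphi_j-E(\varphi_j\mid G_j)\}I_{G_j}.$$

Then $E\varphi_j^2=1$ and $\max_j\|h_j\|_\infty=O(N^{1/4})$. By lack of memory, $\rho=Eh_j^2=Eh_j\varphi_j$ does not depend on $j$. Moreover $\rho\to1$ as $w\to\infty$, because $E\varphi_j^2I_{G_j}\to1$ and $(E\varphi_j)^2/P(G_j)\to0$.

Each $h_j$ has mean zero and is nondecreasing on $G_j$, so $Eh_j\psi\ge0$ for every nondecreasing $\psi$. It also vanishes below 2. Hence positive combinations of the $h_j$ that are bounded by one give tail alternatives.

*One shortfall.* Take $r_j=h_j/(\rho\sqrt N)$, for which $N(\varphi_j)\le N$ and $\|r_j\|_\infty\to0$. Suppose that $n\le2bN\log\log N$ with $b<1$. Choose $w$ and $q\in(1,2]$ so that $bq<\rho$. A Taylor expansion gives, under the null,

$$E\Lambda_{r_j}^q=\Big[E\tfrac{(1+r_j)^q+(1-r_j)^q}{2}\Big]^n\le\exp\Big\{(1+o(1))\frac{q(q-1)n}{2\rho N}\Big\}\le(\log N)^{(q-1)bq/\rho+o(1)}.$$

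Given the errors, the $\Lambda_{r_j}$ are independent with mean one, since they involve disjoint sets of labels. Independent centered variables satisfy $E|\sum X_j|^q\le2\sum E|X_j|^q$ for $1\le q\le2$ [von Bahr and Esseen (1965)]. Therefore

$$E\Big|\ell^{-1}\sum_j\Lambda_{r_j}-1\Big|^q\le2\ell^{1-q}\big(1+\max_jE\Lambda_{r_j}^q\big)\to0.$$

This proves the first bound.

*Several shortfalls.* Take $w=1$. For a set $T$ of $s$ indices, put

$$r_T=\frac{3}{\rho\sqrt{sN}}\sum_{j\in T}h_j,\qquad \varphi_T=\sum_{j\in T}\varphi_j. \tag{3}$$

The matrix with entries $E\varphi_i\varphi_j=(1+|i-j|)\exp(-|i-j|)$ has row sums below 9. Thus $\operatorname{var}\varphi_T\le9s$, while $E\varepsilon\varphi_T\ge3\sqrt{s/N}$. It follows that $N(\varphi_T)\le N$.

Let $s=\lfloor\sqrt\ell\rfloor$. Form $s$ disjoint groups of $s$ indices, and let $T$ contain one uniformly chosen index from each group, independently. For an independent copy $T'$, the overlap $|T\cap T'|$ is binomial$(s,1/s)$. With $u=9n/(\rho sN)$,

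$$E(E_T\Lambda_{r_T})^2=E_{T,T'}(1+Er_Tr_{T'})^n\le E\exp(u|T\cap T'|)\le\exp\{\exp(u)-1\}.$$

The total variation distance is less than $\delta$ when $u$ is a small enough constant. Hence $n\gtrsim sN$ is necessary. ∎

## 5. An example where one shortfall is not enough

**Proposition 5.1.** *For fixed $p$ and all large $N$, there is a tail alternative that the proposed test detects with power $1-\beta$ from $O(N\sqrt{\log N})$ patients, although $N(\varphi)\gtrsim N\log N$ for the scores $z$, $I(z>a)$ and $(z-a)_+$, uniformly in $a$.*

*Proof.* Use (3) with $T=\{1,\dots,\ell\}$. Then $N_{\rm MON}\le N$, so Theorem 3.1(b) gives the first claim.

The quantity $E\varepsilon I(e>y)$ vanishes unless $y$ lies in some $G_j$, and then only $h_j$ contributes to it. By the Cauchy–Schwarz inequality,

$$|E\varepsilon I(e>y)|\lesssim\exp(-y/2)/\sqrt{\ell N}.$$

Integrating over $y>a$ gives the same bound, at $y=a$, for $|E\varepsilon(e-a)_+|$. Finally, $\operatorname{var}I(e>y)\ge\exp(-y)/2$ for $y\ge2$, and $\operatorname{var}(e-a)_+\ge\exp(-a)$ for $a\ge0$. The identity score and the cases $a<0$ are equivalent to $a=0$. ∎

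## 6. Conclusions

In model (1), no test can guarantee the sample size of an ideally tuned COVES test. The unavoidable factor has order $p+\log\log N$. For a factor of order $p+\sqrt{\log N}$, one test competes with every monotone score, and it can then beat the ideally tuned shortfall benchmark by an unbounded factor.

These are worst-case statements. The lower bounds use levels approaching one, and Proposition 4.1 uses a highly compressed upper tail, so they do not conflict with fixed-$\tau$ asymptotics for regular errors. The proposed test shows that the bounds are attainable, but its constants are large and we do not claim that it is computationally efficient.

## Appendix: Proof of Theorem 3.1

We choose $L$ first and then $K$. The letter $c$ denotes absolute constants, while $\lesssim$ and $O(\cdot)$ hide constants depending only on $\alpha,\beta,\kappa$. For $k\ge\nu$, the sequence $\eta_k$ decreases and $\nu\le\lambda_k\le2k$. For $A\ge2$,

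$$\sum_{k\ge\nu}\exp(-A\lambda_k)\le2\nu\exp(-A\nu), \tag{4}$$

which tends to zero uniformly in $\nu$ as $A\to\infty$.

**Lemma 1.** *Let $g,h\in\Gamma$.*

*(i) For $\nu\le k\le n$, $|A_k(g)\triangle A_k(h)|\le8k\eta_k$.*

*(ii) For such $k$ and $k^*=\min(n,\lceil k^2/\nu\rceil)$, $|A_k(g)\setminus A_{k^*}(h)|\le9L^2\lambda_k$.*

*(iii) Let $m$ be a sample median of $(g-h)'C_i$. For any $y$, let $k$ be the larger and $k'$ the smaller of the sizes of $\{i:Z_i-g'C_i>y-m\}$ and $\{i:Z_i-h'C_i>y\}$. If $k\ge3\nu$ and $\eta_k\le1/10$, then $k-k'\le9k\eta_k$.*

*Proof.* Add a small positive multiple of $\xi_i$ to $Z_i$. This removes ties and preserves both orderings. Each of $A=A_k(g)$ and $A'=A_{k'}(h)$ then consists of the points above a hyperplane. Let $H$ be the halfspace of covariate values on which the first hyperplane is lower. Then $A'\subset A$ on $H$ and $A\subset A'$ off $H$, so

$$|A\setminus A'|=kP_{k,g}(H)-k'P_{k',h}(H).$$

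For $k'=k$, condition (2) bounds this by $4k\eta_k$, which proves (i).

Part (ii) is trivial if $k^*=n$. Otherwise take $k'=k^*$. The display is nonnegative, so $P_{k^*,h}(H)\le k/k^*\le\eta_k^2$. By (2), $P_{k,g}(H)\le9\eta_k^2$, which proves (ii).

In (iii), one set is contained in the other where $(g-h)'C_i\ge m$, and the reverse inclusion holds where $(g-h)'C_i\le m$. So the larger set is contained in the smaller on a halfspace $H$ with $s=\sqrt{P_n(H)}\ge2^{-1/2}$. This gives $k'\ge k(s-\eta_k)^2\ge k/3\ge\nu$, and hence $\eta_{k'}\le2\eta_k$. Applying (2) to both sets gives $k(s-\eta_k)^2\le k'(s+2\eta_k)^2$. Thus $k'/k\ge1-6\eta_k/s\ge1-9\eta_k$. ∎

**Lemma 2.** *Under $H_0$, each of R1–R4 rejects with probability at most $\alpha/8$.*

*Proof.* Condition on all $(C_i,Z_i,\xi_i)$. The $\varepsilon_i$ are then independent fair signs.

*R1.* Fix $k$. The sets $T=A_k(g)\cap A_{k^*}(\hat\gamma)$, $g\in\Gamma$, are cut from $k^*$ points $(C_i,Z_i,\xi_i)$ by halfspaces of $\mathbb R^{p+2}$. This class has VC dimension $\nu$, so by Sauer's lemma there are at most $\exp(2\lambda_k)$ such sets.

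By Lemma 1(i), each $T$ differs from $A_k(\hat\gamma)$ in at most $8k\eta_k$ points. Hoeffding's inequality shows that all of them satisfy

$$\Big|\sum_{i\in T}\varepsilon_i-\hat S_k\Big|\le4L\sqrt{k\eta_k\lambda_k},$$

except with probability $2\exp\{-(L^2-2)\lambda_k\}$. By (4), these probabilities sum to at most $\alpha/8$ for large $L$. Restoring the points counted in Lemma 1(ii) gives

$$|S_k(g)-\hat S_k|\le15L^2k^{1/4}\lambda_k^{3/4}\qquad(g\in\Gamma,\ k\ge\nu).$$

Since $\lambda_k^{3/2}\le c\nu^{5/4}k^{1/4}$, rule R1 does not reject on this event when $L$ is large.

*R2.* Hoeffding's inequality bounds the rejection probability by $\sum_k2k(2k)^{-L/2}$.

*R4.* Each $Q_l$ has mean $M_l$ and variance at most $2M_l$. Chebyshev's inequality gives the bound $2L^{-2}\sum_l2^{-l/2}$.

*R3.* Let $b_k$ be the centered indicator vector of $A_k(\hat\gamma)$, and put $\hat k(y)=\#\{i:\hat e_i>y\}$. Then

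$$u_a=\int_a^\infty b_{\hat k(y)}I\{\hat k(y)\ge k_0\}\,dy,\qquad b_k'b_{k'}=\min(k,k')\Big\{1-\frac{\max(k,k')}{n}\Big\}. \tag{5}$$

Starting from $k_0$, set $k_{s+1}=\lfloor(1+\kappa^2)k_s\rfloor+1$. At most $cJ/\kappa^2$ of these numbers are below $n$. Let

$$u^s=\int b_{\hat k(y)}I\{k_0\le\hat k(y)<k_s\}\,dy.$$

Take a $\kappa$-net of size at most $c/\kappa$ for the unit vectors in the span of $u^s$ and $b_{k_s}$. By Hoeffding's inequality and its maximal form, the following hold for all $s$, except with probability $cJ\kappa^{-3}\exp(-z_n^2/2)$:

- $|\boldsymbol\varepsilon'v|\le z_n\|v\|/(1-\kappa)$ for all $v$ in that span;
- $|\hat S_k-\hat S_{k_s}|\le\kappa z_n\sqrt{k_s}$ for $k_s\le k<k_{s+1}$, $k\le n$;
- $|\hat S_n|\le z_n\sqrt n$.

The exceptional probability is at most $\alpha/8$ for large $K$.

Now suppose $k_s\le\hat k(a)<k_{s+1}$ and $\hat k(a)\le3n/4$. Let $w$ be the length of $\{y>a:\hat k(y)\ge k_s\}$. Then $u_a=u^s+wb_{k_s}+r$, where $r$ is the integral of $b_{\hat k(y)}-b_{k_s}$ over that set. By (5), $\|u_a\|\ge w\sqrt{k_s}/2$. Consequently

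$$\|r\|\le w\kappa\sqrt{k_s}\le2\kappa\|u_a\|,\qquad |\boldsymbol\varepsilon'r|\le2w\kappa z_n\sqrt{k_s}\le4\kappa z_n\|u_a\|.$$

Since $(1+2\kappa)/(1-\kappa)+4\kappa\le1+8\kappa$, rule R3 does not reject. ∎

Lemma 2 proves the assertion about the level. From now on assume (1). Let $V_i$ be the value of $P(e>t)+(1-\xi_i)P(e=t)$ at $t=e_i$. The $V_i$ are independent and uniform, and the $k$ smallest belong to $A_k(\gamma)$. For $0\le x\le n$, put

$$R(x)=\#\{i:nV_i<x\},\qquad S^\circ(x)=\sum_i\varepsilon_iI(nV_i<x),\qquad \mu(x)=ES^\circ(x).$$

Then $S^\circ(x)=S_{R(x)}(\gamma)$. For every interval $I$, we have $|\mu(I)|\le|I|$ and $\operatorname{var}S^\circ(I)\le|I|$.

**Lemma 3.** *Let $\mathcal G$ be the event that $\gamma\in\Gamma$ and $|R(x)-x|\le x^{2/3}$ for all $x\in[k_0/4,n]$. Then $P(\mathcal G)\ge1-\beta/2$. On $\mathcal G$, if neither R1 nor R2 rejects, then*

$$\{\hat S_k-S^\circ(x)\}^2\lesssim\nu^{5/4}x^{3/4}+|k-x|\log x \tag{6}$$

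*for all such $x$ and all integers $k\le n$ with $|k-x|\le x/2$.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. For an i.i.d. sample of size $k$ and a class of sets with shatter function $s$, each of $\sup(P-P_k)/\sqrt P$ and $\sup(P_k-P)/\sqrt{P_k}$ exceeds $u$ with probability at most $4s(2k)\exp(-ku^2/4)$.

Under (1), the covariates in $A_k(\gamma)$ form an i.i.d. sample, and halfspaces have $s(2k)\le\exp(\lambda_k)$. Therefore

$$P\Big\{\sup_H\big|\sqrt{P_{k,\gamma}(H)}-\sqrt{P(C\in H)}\big|>\eta_k/2\Big\}\le8\exp\{-(L^2/16-1)\lambda_k\}.$$

Sum over $k$ using (4), and note that $P_{n,\gamma}=P_n$. This gives $P(\gamma\notin\Gamma)\le\beta/4$.

For integers $k$, Bernstein's inequality gives $P\{|R(k)-k|>k^{2/3}/2\}\le2\exp(-ck^{1/3})$. Summation and the monotonicity of $R$ handle the rest of $\mathcal G$ when $K$ is large.

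For (6), apply the bound in R1 with $g=\gamma$ at $R(x)$, and the bound in R2 between $R(x)$ and $k$. Then use $x^{2/3}\log x\lesssim x^{3/4}$. ∎

**Lemma 4.** *Let $\varphi\ge0$ be nondecreasing, with $P\{\varphi(e)>0\}\le1/2$ and $\sigma^2=\operatorname{var}\varphi(e)<\infty$. Put $x(y)=nP\{\varphi(e)>y\}$. Then $E\varphi^2\le2\sigma^2$, and for measurable $f$ with $f(0)=0$,*

$$nE\varepsilon\varphi(e)=\int_0^\infty\mu(x(y))\,dy,\qquad \int_0^\infty|f(x(y))|\,dy\le2\sigma\sqrt n\,\|f\|_*,$$

*where $\|f\|_*^2=\sum_{j=-\infty}^{J}2^{-j}\sup_{2^{j-1}\le x\le2^j}f(x)^2$.*

*Proof.* The Cauchy–Schwarz inequality gives $(E\varphi)^2\le E\varphi^2/2$, which is the first claim. The identity follows because $\{\varphi(e)>y\}=\{nV<x(y)\}$ almost surely.

Let $w_j$ be the length of $\{y\ge0:2^{j-1}<x(y)\le2^j\}$, which is zero for $j>J$. Then

$$\sum_j2^{j-1}w_j^2\le\iint\min\{x(y),x(y')\}\,dy\,dy'=nE\varphi^2\le2n\sigma^2.$$

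Another application of Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 3.1(a).* Choose $\varphi(z)=(z-a)_+$, with $P(e>a)\le1/2$, for which the inequality in (a) holds with $N(\varphi)$ in place of $N_{\rm ES}$. Use the notation of Lemma 4, and put $\mathcal Y=\{y\ge0:x(y)\ge2k_0\}$.

The variable $\int_{\mathcal Y}S^\circ(x(y))\,dy$ is a sum of i.i.d. terms bounded in absolute value by $\varphi(e_i)$. By Chebyshev's inequality, with probability at least $1-\beta/2$,

$$\Big|\sum_i\varepsilon_i\Big|\lesssim\sqrt n,\qquad \Big|\int_{\mathcal Y}(S^\circ-\mu)(x(y))\,dy\Big|\lesssim\sigma\sqrt n. \tag{7}$$

Suppose that (7) and $\mathcal G$ hold and that the test does not reject. We derive a contradiction.

Let $m$ be a sample median of $(\hat\gamma-\gamma)'C_i$, and put $k(y)=\hat k(a+y-m)$. Write $k=k(y)$ and $x=x(y)$. We claim that

$$\max(k,x)\ge k_0\quad\Longrightarrow\quad|k-x|\le cLx(\nu/x)^{1/3}\le\kappa x. \tag{8}$$

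Indeed, the premise gives $\max\{k,R(x)\}\ge k_0/2$. For large $K$, Lemma 1(iii) shows that the smaller of $k$ and $R(x)$ is at least $0.9$ times the larger. Hence $R(x)\ge0.45k_0$, which forces $x\ge k_0/4$. Now (8) follows from Lemma 1(iii), the bound $|R(x)-x|\le x^{2/3}$, and $\eta_t\le cL(\nu/t)^{1/3}$.

Let $u=u_{a-m}$. We have

$$n\sigma^2=\iint\min\{x(y),x(y')\}\big[1-\max\{x(y),x(y')\}/n\big]\,dy\,dy'.$$

Whenever $k\ge k_0$, (8) and $x\le n/2$ give $k\le(1+\kappa)x$ and $n-k\le(1+\kappa)(n-x)$. By (5), $\|u\|\le(1+\kappa)\sigma\sqrt n$. Also, either $u=0$ or $k(0)\le3n/4$. Since R3 does not reject,

$$|\boldsymbol\varepsilon'u|\le(1+11\kappa)z_n\sigma\sqrt n. \tag{9}$$

On the other hand,

$$\boldsymbol\varepsilon'u=\int_0^\infty\{\hat S_{k(y)}-k(y)\hat S_n/n\}\,I\{k(y)\ge k_0\}\,dy.$$

We compare this with $\int_0^\infty\mu(x(y))\,dy$ in three steps.

- Off $\mathcal Y$, the two integrands differ by at most $5x(y)$, by (8). The function $xI(x<2k_0)$ has $\|\cdot\|_*\lesssim\sqrt\nu$.
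- On $\mathcal Y$, the indicator equals one, and (6) and (8) give $|\hat S_{k(y)}-S^\circ(x(y))|\lesssim\nu^{5/8}x(y)^{3/8}$. The function $\nu^{5/8}x^{3/8}I(x\ge2k_0)$ also has $\|\cdot\|_*\lesssim\sqrt\nu$.
- By (7), replacing $S^\circ$ by $\mu$ on $\mathcal Y$ costs $O(\sigma\sqrt n)$. The centering term on $\mathcal Y$ costs at most $2|\hat S_n|E\varphi\lesssim\sigma\sqrt n$.

Lemma 4 now gives $|\boldsymbol\varepsilon'u-nE\varepsilon\varphi|\lesssim\sigma\sqrt{n\nu}$. Together with (9),

$$\sqrt{n/N(\varphi)}\le(1+11\kappa)\sqrt{2\log J}+O(\sqrt\nu).$$

This contradicts (a) when $B$ is large. ∎

*Proof of Theorem 3.1(b).* Center a monotone score $\varphi$ at a median of $\varphi(e)$, and split it into its positive and negative parts. Each part has variance at most $\operatorname{var}\varphi$ and is positive with probability at most $1/2$. One of them satisfies $N(\varphi_\pm)\le4N(\varphi)$. Because the procedure is also run on $-Z$, we may assume that it is the positive part.

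Lemma 4 gives $n/N(\varphi)\le16\|\mu\|_*^2$. It therefore suffices to find an event of probability at least $1-\beta$ on which nonrejection implies

$$\|\mu\|_*^2\lesssim\nu+\sqrt J. \tag{10}$$

Let $x_j$ maximize $|\mu|$ on $[2^{j-1},2^j]$, so that $\|\mu\|_*^2=\sum_{j\le J}2^{-j}\mu(x_j)^2$. For $j>j_1$, let $x_j'$ be the largest endpoint of a level-$l_0$ cell that does not exceed $x_j$. Then $x_j-x_j'\le2^{j-1}/J^2$. All sums below are restricted to $j\le J$.

*The event.* By Markov's inequality, with probability at least $1-\beta/4$,

$$\sum_{k_0<2^j\le2^{j_1}}2^{-j}(S^\circ-\mu)(x_j)^2\lesssim\log J,\qquad \sum_{j>j_1}2^{-j}(S^\circ-\mu)\big((x_j',x_j]\big)^2\lesssim1. \tag{11}$$

Let $Y_l$ be the vector with entries $S^\circ(I)/\sqrt{|I|}$, indexed by the level-$l$ cells. Put $\theta_l=EY_l$ and $W_l=Y_l-\theta_l$. The vector $Y_l$ is a sum of $n$ i.i.d. vectors $U_i$ with $nEU_iU_i'=\mathrm{Id}$ and $nE\|U_i\|^4=\sum_I|I|^{-1}\le M_l$. Its covariance matrix is $\Sigma_l=\mathrm{Id}-\theta_l\theta_l'/n$, and $\|\theta_l\|^2\le n$. Hence $E\|W_l\|^2\ge M_l-1$ and $\operatorname{var}(\theta_l'W_l)\le\|\theta_l\|^2$. Also,

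$$\operatorname{var}\|W_l\|^2\le2\operatorname{tr}\Sigma_l^2+16nE\|U_i\|^4\le18M_l.$$

Apply Chebyshev's inequality at a large multiple of $2^{l/4}$ standard deviations, and sum over $l$. With probability at least $1-\beta/4$,

$$\|Y_l\|^2\ge M_l+\tfrac12\|\theta_l\|^2-O(2^{3l/4}\sqrt J)\quad\text{for all }l\le l_0. \tag{12}$$

Assume $\mathcal G$, (11), (12) and nonrejection.

*Scales up to $j_1$.* Since $|\mu(x)|\le x$, the terms with $2^j\le k_0$ contribute at most $2k_0$ to $\|\mu\|_*^2$.

There are $O(\log J)$ further indices $j\le j_1$, and they satisfy $j\lesssim\log\nu+\log J$. For these, use (6) with $k=\lfloor x_j\rfloor$ and the bound in R2 with $k'=0$. This gives $S^\circ(x_j)^2\lesssim j2^j+\nu^{5/4}2^{3j/4}$. With (11),

$$\sum_{j\le j_1}2^{-j}\mu(x_j)^2\lesssim\nu+(\log\nu+\log J)\log J\lesssim\nu+\sqrt J. \tag{13}$$

If $j_1\ge J$, this proves (10).

*Scales above $j_1$.* Every cell endpoint $x$ is at least $\nu J^{32}$, so (6) gives $\{\hat S_x-S^\circ(x)\}^2\lesssim\nu xJ^{-8}$. The squared distance between $Y_l$ and the vector $(\hat S(I)/\sqrt{|I|})_I$ is therefore $O(J4^l\nu J^{-8})=O(\nu J^{-3})$.

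Since R4 does not reject, $Q_l\lesssim J^3$, and so $\|Y_l\|^2\le Q_l+O(\nu)$. Combining the bound in R4 with (12) yields

$$\|\theta_l\|^2\lesssim2^{3l/4}(\nu+\sqrt J). \tag{14}$$

Let $\theta_{l,j}$ be the part of $\theta_l$ belonging to $(2^{j-1},2^j]$. We split $\mu(x_j)$ into three increments. The first satisfies

$$2^{-j/2}|\mu(2^{j-1})|\le2^{-j/2}|\mu(2^{j_1})|+\sum_{j_1<i<j}2^{(i-j)/2}|\theta_{0,i}|.$$

By (13), (14) and Young's convolution inequality, the squares of these terms sum to $O(\nu+\sqrt J)$.

Next, $(2^{j-1},x_j']$ is a disjoint union of at most one cell from each level. Minkowski's inequality and (14) give

$$\Big[\sum_{j>j_1}2^{-j}\{\mu(x_j')-\mu(2^{j-1})\}^2\Big]^{1/2}\le\sum_l2^{-l/2}\|\theta_l\|\lesssim(\nu+\sqrt J)^{1/2}.$$

Finally, compare both $S^\circ(x_j)$ and $S^\circ(x_j')$ with $\hat S_{x_j'}$ by (6). This gives

$$\{S^\circ(x_j)-S^\circ(x_j')\}^2\lesssim2^j(\nu J^{-8}+J^{-1}).$$

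By (11), $\sum_{j>j_1}2^{-j}\{\mu(x_j)-\mu(x_j')\}^2\lesssim\nu$. These three bounds and (13) prove (10). ∎
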